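\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\begin{document}

\begin{center}
{\LARGE \textbf{Lagrange Multipliers in Team Problems:\medskip}}

{\LARGE \textbf{A Short Proof}}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\textbf{Abstract.} Evstigneev, Vanaei and Zhitlukhin gave conditions under
which the material and informational constraints of a convex stochastic team
problem admit integrable Lagrange multipliers. We derive their theorem, with
unchanged assumptions, from one lemma that covers both kinds of constraints.
The lemma is proved by separation and weak compactness in a Hilbert space.
Neither singular functionals nor the biting lemma are needed. The argument
also closes a gap in the original proof.\bigskip

\textbf{Keywords} \ Stochastic teams, Lagrange multipliers, Shadow prices of
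information, Relatively complete recourse

\textbf{Mathematics Subject Classification -- MSC2020:} 90C15, 90C46, 93E20
\end{quotation}

\section{Introduction}

\textbf{1. Team problems.} The members of a team pursue one objective, but
each of them acts on private information and with limited resources. The
subject goes back to Marschak and Radner \cite{MR}. Evstigneev, Vanaei and
Zhitlukhin \cite{EVZ} treat a team as a convex stochastic program indexed by
a partially ordered set; for an earlier model of this kind see Evstigneev
\cite{E88}. Their main theorem asserts that an optimal program exists and
that all the constraints, material and informational, can be priced by
multipliers in $L_1$. The objective need not be an integral functional.

\textbf{2. Integrable multipliers in stochastic programming.} The difficult
point in such theorems is integrability. The classical method, developed by
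Rockafellar and Wets \cite{RW76,RW78} and Evstigneev \cite{E76}, finds
multipliers in $(L_\infty)^*$, splits them by the Yosida--Hewitt theorem, and
removes the singular parts. Pennanen and Perkki\"o \cite{PP} give a recent
version. The proof in \cite{EVZ} goes through this process twice, with a
different argument for each kind of constraint. The informational constraints
are the harder case, since a change of $x_t$ on a small event alters
$x_t-E(x_t\mid\mathcal F_t)$ outside that event as well. Their treatment
involves the open mapping theorem, a special choice of the sets carrying a
singular functional, and uniform estimates of conditional expectations.

A second method, the closest to ours, is due to Evstigneev and Fl\aa m
\cite{EF} and, for random fields on graphs, Evstigneev and Taksar \cite{ET}.
It avoids the Yosida--Hewitt theorem by regularizing the problem and passing
to the limit with the help of the biting lemma.

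\textbf{3. One lemma for both kinds of constraints.} Our proof rests on a
property that all the constraints share: a perturbation of the constraint can
be cancelled on an event by changing the program on that event only. For a
material constraint this is the recourse assumption. For the informational
constraints it is immediate, once the perturbed constraint is written as
``$x-u$ is adapted''. Thus the harder half of the proof in \cite{EVZ} reduces
to a few lines, and conditional expectations appear only in a final
substitution.

The same property simplifies the passage from approximate multipliers $p^j$
to an exact one. We discard the events $\{|p^j|\geq k\}$, and it does not
matter that they depend on $j$. What is left is bounded, so weak compactness
in $L_2$ suffices. The common exceptional sets and the uniform integrability
supplied by the biting lemma are not required. Nor is the theorem of
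Koml\'os, which \cite{EVZ} uses to obtain an optimal program.

Several ingredients are borrowed. The plan of passing to the limit in
approximate multipliers is that of \cite{EF,ET}. Weak limits of truncations
are a known way of identifying biting limits, see Ball and Murat \cite{BM}.
The additive perturbation of the informational constraint belongs to the
Rockafellar--Wets theory \cite{RW76} and is explicit in \cite{PP}. Switching
to a safe decision on a small event is a standard device, also used in
\cite{EVZ,PP}.

Section 2 sets out the model and the theorem, and Section 3 contains the
proof. Section 4 treats static teams and explains the gap in the original
argument. The three standard facts that we use are listed in the Appendix.

\section{Model and results}

\textbf{1. The model.} We keep the setting of \cite{EVZ}. Let
$(\Omega,\mathcal F,P)$ be a probability space and $(T,\preccurlyeq)$ a finite
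partially ordered set of agents, with strict order $\prec$. Agent $t$ acts at
time $n(t)$ and observes a $\sigma$-algebra
$\mathcal F_t\subseteq\mathcal F$. The relation $t\prec s$ implies
$n(t)<n(s)$ and $\mathcal F_t\subseteq\mathcal F_s$. We write $E_t$ for
$E(\,\cdot\mid\mathcal F_t)$.

Let $V_t$ and $W_t$ be finite-dimensional coordinate spaces, and put
$V=\prod_tV_t$. Products of vectors are scalar products, $|\cdot|$ is the
Euclidean norm, and vectors are compared coordinate by coordinate. Relations
between random vectors are meant almost surely (a.s.).

Agent $t$ chooses from a set $A_t(\omega)\subseteq V_t$. A \textit{program}
is an $\mathcal F$-measurable random vector $x=(x_t)_{t\in T}$ with
$x_t(\omega)\in A_t(\omega)$ a.s.\ for all $t$. It is \textit{adapted} if each
$x_t$ is $\mathcal F_t$-measurable. The programs form a set $X$, and the
adapted ones a set $H$. We are also given a functional $F:X\to\mathbb R$ and
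$W_t$-valued functions $g_t(\omega,a^t)$, where
$a^t=(a_i)_{i\preccurlyeq t}$ and $a_i\in V_i$. The random vector
$g_t(\omega,x^t(\omega))$ is abbreviated to $g_t(x)$. The problem is:
\begin{itemize}
\item[($\mathcal P$)] Maximize $F(x)$ over all $x\in H$ such that
$g_t(x)\geq0$ for every $t\in T$.
\end{itemize}
The inequalities are the \textit{material constraints}. The requirement
$x\in H$, which up to null sets means $x_t-E_tx_t=0$ for all $t$, expresses
the \textit{informational constraints}.

\textbf{2. Stochastic Lagrange multipliers.} Given non-negative
$p_t\in L_1(\mathcal F_t,W_t)$ and arbitrary $q_t\in L_1(\mathcal F,V_t)$,
form the Lagrangian
\[
L(x)=F(x)+\sum_{t\in T}Ep_tg_t(x)+\sum_{t\in T}Eq_t(x_t-E_tx_t).
\]

\textbf{Definition.} Such $p_t$ and $q_t$ are \textit{stochastic Lagrange
multipliers} if every solution $\bar x$ of ($\mathcal P$) satisfies
\begin{equation}
L(x)\leq L(\bar x)\quad(x\in X),\qquad Ep_tg_t(\bar x)=0\quad(t\in T).
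\label{KT}
\end{equation}

\textbf{3. The main result.} The assumptions and their labels are those of
\cite{EVZ}.

\begin{itemize}
\item[(A)] The sets $A_t(\omega)$ are closed, convex and uniformly bounded.
For every $a\in V_t$, the function $\operatorname{dist}(a,A_t(\omega))$ is
$\mathcal F_t$-measurable.

\item[(B)] Each $g_t$ is bounded and measurable with respect to the product
of $\mathcal F_t$ and the Borel $\sigma$-algebra. Its coordinates are
continuous and concave in $a^t\in\prod_{i\preccurlyeq t}A_i(\omega)$.

\item[(C)] $F$ is concave, and $F(x^j)\to F(x)$ whenever programs $x^j$
converge a.s.\ to a program $x$.

\item[(D)] There are $\mathring x\in H$ and $\theta>0$ such that every
$A_t(\omega)$ contains the ball of radius $\theta$ about
$\mathring x_t(\omega)$.

\item[(E)] There are $\hat x\in H$ and a number $\kappa>0$ such that all
coordinates of all the vectors $g_t(\hat x)$ are at least $\kappa$.

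\item[(F)] If $s\in T$, $x\in H$ and $g_t(x)\geq0$ for all $t\prec s$, then
some $\tilde x\in H$ satisfies $g_s(\tilde x)\geq0$ and $\tilde x_t=x_t$ for
all $t\neq s$.
\end{itemize}

\textbf{Theorem 1} (\cite[Theorem 1]{EVZ})\textbf{.} \textit{Under (A)--(F),
problem }($\mathcal P$)\textit{ has a solution and admits stochastic Lagrange
multipliers }$p_t$, $q_t$.

\section{Proofs}

\textbf{1. Existence of a solution.} We identify random vectors that agree
a.s.; by (C), $F$ respects this identification. By (A), there is a constant
$R$ with $|x|\leq R$ for all $x\in X$, so $X$ is a bounded subset of the
Hilbert space $L_2(\mathcal F,V)$. From now on, ``closed'' and ``continuous''
refer to the $L_2$ norm.

Number the agents $1,\dots,I$ so that $i\prec m$ implies $i<m$, and put
\[
H_m=\{x\in H:\ g_i(x)\geq0\text{ for }1\leq i\leq m\},\qquad m=0,\dots,I.
\]
Thus $H_0=H$, and $H_I$ is the feasible set of ($\mathcal P$). A sequence
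converging in $L_2$ has a subsequence converging a.s. Hence, by (A)--(C), the
convex sets $X$ and $H_m$ are closed and $F$ is continuous. By dominated
convergence, $x\mapsto Epg_t(x)$ is also continuous on $X$ for every
integrable $p$, and it is concave if $p\geq0$.

The set $H_I$ contains $\hat x$. By (FA2),\footnote{Facts (FA1)--(FA3) are
stated in the Appendix.} a maximizing sequence in $H_I$ has a weakly
convergent subsequence, and by (FA1) its limit solves ($\mathcal P$). Denote
the maximum value by $v$.

\textbf{2. A multiplier lemma.} In the following statement, $(x,u)\in Z$
should be read as ``$x$ obeys the constraint perturbed by $u$''. The
indicator of an event $\Gamma$ is denoted by $\chi_\Gamma$.

\textbf{Lemma 1.} {\itshape Let $\mathcal G\subseteq\mathcal F$ be a
$\sigma$-algebra, $W$ a Euclidean space, $Z$ a closed convex subset of
$X\times L_2(\mathcal G,W)$, and $G:X\to\mathbb R$ a continuous concave
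functional. Assume the following.
\begin{itemize}
\item[\textup{(i)}] $G(x)\leq v$ whenever $(x,0)\in Z$.

\item[\textup{(ii)}] There are $\delta>0$ and $b\in\mathbb R$ such that, for
every $u\in L_2(\mathcal G,W)$ with $|u|\leq\delta$ a.s., some $x$ satisfies
$(x,u)\in Z$ and $G(x)\geq b$.

\item[\textup{(iii)}] If $(x,u)\in Z$ and $\Gamma\in\mathcal G$, then
$(x',\chi_\Gamma u)\in Z$ for some $x'$ that coincides with $x$ on $\Gamma$.
\end{itemize}
Then there is $p\in L_1(\mathcal G,W)$ such that
\begin{equation}
G(x)+Epu\leq v\quad\text{for all }(x,u)\in Z\text{ with }u\text{ bounded}.
\label{exact}
\end{equation}}

\textit{Proof.} \textit{Separation.} Consider the convex set
\[
S=\{(u,r)\in L_2(\mathcal G,W)\times\mathbb R:\ (x,u)\in Z\text{ and }
r\leq G(x)\text{ for some }x\}.
\]
It is closed. Indeed, if points of $S$ converge to $(u,r)$, a subsequence of
the corresponding programs has a weak limit $x$ by (FA2), and (FA1) gives
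$(x,u)\in Z$ and $r\leq G(x)$.

By (i) and (ii), we have $(0,b)\in S$, $b\leq v$, and $(0,v+1/j)\notin S$ for
$j=1,2,\dots$. So (FA1) provides $p^j\in L_2(\mathcal G,W)$ and
$\alpha_j\in\mathbb R$ with $Ep^ju+\alpha_jr<\alpha_j(v+1/j)$ on $S$. Taking
$(u,r)=(0,b)$ shows that $\alpha_j>0$, and we rescale to make $\alpha_j=1$.
Then
\begin{equation}
G(x)+Ep^ju\leq v+1/j\quad\text{for all }(x,u)\in Z. \label{approx}
\end{equation}
Take here $u=\delta p^j/|p^j|$ (with $0/0=0$) and the program $x$ given by
(ii). This yields
\[
E|p^j|\leq M:=(v+1-b)/\delta .
\]

\textit{Truncation.} For $k=0,1,\dots$, put $\Gamma_{jk}=\{|p^j|<k\}$ and
$p^{j,k}=\chi_{\Gamma_{jk}}p^j$. By (FA2) and diagonal selection, we can let
$j\to\infty$ along a subsequence such that, for every $k$, $p^{j,k}$ converges
weakly in $L_2(\mathcal G,W)$ to some $z^k$. For each $j$ we have the
pointwise identity $\sum_k|p^{j,k+1}-p^{j,k}|=|p^j|$. The functional
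$E|\cdot|$ is weakly lower semicontinuous on $L_2$ by (FA1). Therefore, for
every $K$,
\[
\sum_{k<K}E|z^{k+1}-z^k|\leq\liminf_j\sum_{k<K}E|p^{j,k+1}-p^{j,k}|\leq M .
\]
Consequently $z^k$ converges in $L_1(\mathcal G,W)$ to some $p$.

\textit{Passage to the limit.} Fix $(x,u)\in Z$ with $u$ bounded, and let
$\varepsilon>0$. Condition (iii) with $\Gamma=\Gamma_{jk}$, $k\geq1$, gives a
program $x^{j,k}$ for which
\[
E|x^{j,k}-x|^2\leq4R^2P(|p^j|\geq k)\leq4R^2M/k .
\]
Since $G$ is continuous at $x$, we have $G(x^{j,k})\geq G(x)-\varepsilon$ for
all $j$ as soon as $k$ is large enough. For such $k$, inequality
(\ref{approx}) at the point $(x^{j,k},\chi_{\Gamma_{jk}}u)\in Z$ implies
\[
G(x)-\varepsilon+Ep^{j,k}u\leq v+1/j .
\]
Letting $j\to\infty$, then $k\to\infty$, and then $\varepsilon\to0$, we obtain
(\ref{exact}).\hfill$\square$

\textbf{3. Relaxation of material constraints.} We construct non-negative
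$p_i\in L_1(\mathcal F_i,W_i)$ in the order $i=I,\dots,1$ so that
\begin{equation}
G_m(x):=F(x)+\sum_{i>m}Ep_ig_i(x)\leq v\qquad(x\in H_m) \label{ind}
\end{equation}
for $m=I,\dots,0$. For $m=I$ this holds by the definition of $v$. Suppose it
holds for some $m\geq1$. Apply Lemma 1 to $G=G_m$ and
\[
Z=\{(x,u)\in H_{m-1}\times L_2(\mathcal F_m,W_m):\ u\leq g_m(x)\},
\]
which is closed and convex by (B). Condition (i) is (\ref{ind}). Condition
(ii) holds with $\delta=\kappa$, $x=\hat x$ and $b=G_m(\hat x)$.

To check (iii), let $(x,u)\in Z$ and $\Gamma\in\mathcal F_m$. As
$x\in H_{m-1}$, assumption (F) applies with $s=m$ and gives a program
$\tilde x$. Let $x'$ equal $x$ on $\Gamma$ and $\tilde x$ off $\Gamma$. Only
the $m$th component has changed, and it is still $\mathcal F_m$-measurable.
The functions $g_i$ with $i<m$ do not involve this component, so
$x'\in H_{m-1}$. Finally, $g_m(x')\geq\chi_\Gamma u$.

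Let $p_m$ be the function given by the lemma. For every bounded
$\mathcal F_m$-measurable $w\geq0$ and every $\lambda>0$ we have
$(\hat x,-\lambda w)\in Z$. Letting $\lambda\to\infty$ in (\ref{exact}) gives
$Ep_mw\geq0$, whence $p_m\geq0$. For $x\in H_{m-1}$, the vector $u=g_m(x)$ is
bounded and $\mathcal F_m$-measurable, and with this $u$ inequality
(\ref{exact}) becomes (\ref{ind}) for $m-1$.

\textbf{4. Relaxation of informational constraints.} Apply Lemma 1 once more,
to $G=G_0$ and the closed convex set
\[
Z=\{(x,u)\in X\times L_2(\mathcal F,V):\ x-u\in H\}.
\]
Condition (i) is (\ref{ind}) for $m=0$. For (ii), take $x=\mathring x+u$. If
$\delta$ is small, then $x\in X$ by (D), and $G_0(x)\geq G_0(\mathring x)-1$
by continuity. For (iii), let $x'$ equal $x$ on $\Gamma$ and $x-u$ off
$\Gamma$. Then $x'\in X$ and $x'-\chi_\Gamma u=x-u\in H$.

The lemma gives $q=(q_t)\in L_1(\mathcal F,V)$ such that
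\[
G_0(x)+Eq(x-y)\leq v\qquad(x\in X,\ y\in H).
\]
By (FA3) we may substitute $y_t=E_tx_t$, and so $L(x)\leq v$ for all $x\in X$.

If $\bar x$ is any solution of ($\mathcal P$), then
$L(\bar x)=v+\sum_tEp_tg_t(\bar x)$, and the terms of the sum are
non-negative. Since $L(\bar x)\leq v$, they all vanish and $L(\bar x)=v$. This
proves (\ref{KT}) and Theorem 1.\hfill$\square$

\section{Corollaries and remarks}

\textbf{1. Static teams.} The argument of \textbf{3.4} uses no relation
between the $\sigma$-algebras $\mathcal F_t$. If material constraints are
absent, we can maximize $F$ over $H\ni\mathring x$ as in \textbf{3.1}, skip
\textbf{3.3}, and put $G_0=F$. This gives the result for static teams
\cite[Theorem 3]{EVZ}.

\textbf{Theorem 2.} \textit{Let the }$\mathcal F_t$\textit{ be arbitrary
sub-}$\sigma$\textit{-algebras of }$\mathcal F$\textit{, and assume (A), (C)
and (D). Then }$F$\textit{ has a maximum }$v$\textit{ on }$H$\textit{, and
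there are }$q_t\in L_1(\mathcal F,V_t)$\textit{ with}
\[
F(x)+\sum_{t\in T}Eq_t(x_t-E_tx_t)\leq v\qquad(x\in X).
\]

\textbf{2. Why the material constraints are relaxed one at a time.} The proof
in \cite[Section 3, steps 2 and 3]{EVZ} relaxes them simultaneously by
non-negative functionals $\pi_t\in(L_\infty)^*$. It then claims that the
absolutely continuous parts of the $\pi_t$ relax them too. That step applies
(F) to an arbitrary adapted program, although (F) covers only programs that
satisfy the preceding constraints. The claim can in fact fail.

Let $\Omega=[0,1]$ with Lebesgue measure, and $T=\{1,2\}$ with $1\prec2$. Let
$\mathcal F_1$ be trivial and $\mathcal F_2=\mathcal F$. Take
$A_1=A_2=[-1,1]$, $g_1=g_2=a_1$ for admissible $a_1$, and $F(x)=-Ex_1$.
Conditions (A)--(F) hold, and $v=0$. Put $\pi_1=0$, and let $\pi_2$ be a
weak$^*$ cluster point of the functionals
$\xi\mapsto k\int_0^{1/k}\xi\,d\omega$. Then $\pi_2$ is non-negative and
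singular, and $\pi_2(1)=1$. For $x\in H$ the component $x_1$ is constant, so
\[
F(x)+\pi_1(g_1(x))+\pi_2(g_2(x))=0=v .
\]
Thus $(\pi_1,\pi_2)$ relaxes the constraints. Its absolutely continuous part
is zero and does not relax them, since $F(x)=1>v$ when $x_1=-1$.

In \textbf{3.3}, the constraints with $i<m$ are still imposed while the $m$th
one is relaxed. Hence (F) is used only for the programs that it covers, and
Theorem 1 holds exactly as stated in \cite{EVZ}.

\section{Appendix: Standard facts from functional analysis}

\textbf{1.} The first two facts are textbook properties of a real Hilbert
space; see, e.g., Brezis \cite[Chapters 1, 3 and 5]{Br}.

\begin{itemize}
\item[\textbf{(FA1)}] If $S$ is a non-empty closed convex set and
$z\notin S$, there is a vector $h$ with
$\sup_{s\in S}\langle h,s\rangle<\langle h,z\rangle$. Consequently, closed
convex sets are weakly closed, and a continuous concave (convex) functional on
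such a set is weakly upper (lower) semicontinuous.

\item[\textbf{(FA2)}] Every bounded sequence has a weakly convergent
subsequence.
\end{itemize}

\textbf{2.} The last fact is a well-known form of Jensen's inequality.

\begin{itemize}
\item[\textbf{(FA3)}] Under (A), if $x\in X$, then $(E_tx_t)_{t\in T}\in H$.
\end{itemize}

\textit{Proof.} Let $D$ be a countable dense subset of $V_t$. For $h\in D$,
the support function
\[
\sigma_h(\omega):=\max_{a\in A_t(\omega)}ha=\sup_{a\in D}\bigl[ha-|h|
\operatorname{dist}(a,A_t(\omega))\bigr]
\]
is bounded and $\mathcal F_t$-measurable. From $hx_t\leq\sigma_h$ we get
$hE_tx_t\leq\sigma_h$ a.s., simultaneously for all $h\in D$. The compact
convex set $A_t(\omega)$ is the intersection of the half-spaces
$\{a:ha\leq\sigma_h(\omega)\}$, $h\in D$. Hence $E_tx_t\in A_t(\omega)$
a.s.\hfill$\square$

\end{document}
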